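# A Dichotomy for the Maximum Response Time of Splittable Flows in Networks with Local Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splittable requests arrive online between capacitated nodes, and a deterministic scheduler must keep the maximum response time small. Pa, Rajaraman and Stalfa showed that capacity augmentation $1+\varepsilon$ yields competitive ratio $O(1/\varepsilon)$, and asked for the best tradeoff. We determine this tradeoff, up to factors that depend on the network, for every fixed network with local traffic, meaning that each node can also be loaded on its own. Either there is a competitive algorithm with no augmentation at all, or the optimal ratio is $\Theta(1/\varepsilon)$. An explicit condition on the edges and capacities decides which.

For arbitrary packing constraints with local traffic, we prove that the ratio is either $O(\log(1/\varepsilon))$ or $\Theta(1/\varepsilon)$, again with an exact criterion, and that the logarithm can be necessary. For any packing constraints, almost every capacity vector admits a competitive algorithm without augmentation.

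## 1 Introduction

In *Endpoint Capacitated Flow Scheduling* (ECFS), each request asks to move some demand between two nodes, and each node can handle a limited amount per round. The problem models crossbar switches and reconfigurable networks [3, 10].

Pa, Rajaraman and Stalfa [12] proved two bounds on the maximum response time of splittable requests. Without extra capacity, the competitive ratio is $\Omega(n)$ on a path with $n$ nodes. With capacities multiplied by $1+\varepsilon$, their Proportional Allocation algorithm is $O(1/\varepsilon)$-competitive. Their first open problem asks for the best tradeoff between augmentation and competitive ratio, and for lower bounds under augmentation.

A network is built once and then runs for a long time, so we ask this question for a *fixed* network. The bounds of [12] do not say whether the ratio then stays bounded as $\varepsilon\to0$. In other words, they do not say whether a given network needs spare capacity at all.

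### 1.1 Overview of Results & Techniques

Throughout, requests are splittable, demands are revealed on release, and algorithms are deterministic. Let $R(\varepsilon)$ be the optimal competitive ratio for maximum response time with augmentation $1+\varepsilon$. Asymptotic bounds refer to $0<\varepsilon\le 1/2$, and their constants depend on the network and its capacities.

A network has *local traffic* if every node can receive requests that use only that node. Equivalently, all nodes are joined to one further node whose capacity is too large to matter.

**A dichotomy for networks.** Call disjoint nonempty node sets $X,Y$ a *balanced pair* if some connected bipartite subgraph with sides $X$ and $Y$ has positive edge rates that exactly fill every node of $X\cup Y$. Call each side of a balanced pair a *pool*.

**Theorem 1.** *Consider a network with local traffic. If any two pools are equal or disjoint, then $R(0)<\infty$. Otherwise $R(0)=\infty$ and $R(\varepsilon)=\Theta(1/\varepsilon)$.*

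When all pairs of nodes may communicate, $(X,Y)$ is balanced exactly when the total capacities $c(X)$ and $c(Y)$ agree: use the rates $c_ic_j/c(X)$. So, with local traffic, the capacities $(1,1,1)$, $(1,2,3)$ and $(1,2,4,8)$ need no augmentation. For $(1,1,2)$ and $(1,2,3,4)$, Proportional Allocation is optimal up to a constant.

With unit capacities, the condition says that the graph has no even cycle. Indeed, every edge and every even cycle is balanced, and a balanced subgraph other than an edge has no leaf.

**General packing constraints.** A *system* is a nonnegative matrix $M$ together with a capacity vector $c$. Column $M_j$ lists what one unit of a type-$j$ request consumes at each node. A rate vector $v\ge0$ is *saturating* if $Mv=c$. Let $\Lambda_v$ be the span of the columns $M_j$ with $v_j>0$.

A *trade* of a saturating vector $v$ is a nonzero $\delta\in\Lambda_v$ such that some *witness* $\nu\perp\Lambda_v$ is strictly positive on the support of $\delta$. Informally, a trade moves unavoidable idle capacity from some nodes to others. The system is *coherent* if every trade of every saturating $v$ lies in $\Lambda_{v'}$ for every saturating $v'$.

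**Theorem 2.** *Consider a system with local traffic. If it is coherent, then $R(\varepsilon)=O(\log(1/\varepsilon))$. Otherwise $R(0)=\infty$ and $R(\varepsilon)=\Theta(1/\varepsilon)$.*

Thus no such system has an intermediate ratio like $1/\sqrt\varepsilon$. The logarithm, which Theorem 1 rules out for networks, does occur.

**Theorem 3.** *There is a coherent system with local traffic on four nodes for which $R(\varepsilon)=\Theta(\log(1/\varepsilon))$.*

**Typical capacities.** Augmentation is indispensable only when the capacities satisfy an exact linear relation.

**Theorem 4.** *For every matrix $M$, with or without local traffic, $R(0)<\infty$ for all capacity vectors outside a finite union of hyperplanes.*

This finite ratio can be large. On the complete network with local traffic, it is $2^{\Omega(n)}$ for every choice of capacities in $[1,2]$ (Corollary 3.2).

| Setting | Augmentation | Competitive ratio | Source |
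|---|---|---|---|
| Unit-capacity path | none | $\Omega(n)$ | [12] |
| Any network | $1+\varepsilon$ | $O(1/\varepsilon)$ | [12] |
| Network†, pools equal or disjoint | none | bounded | Theorem 1 |
| Any other network† | $1+\varepsilon$ | $\Theta(1/\varepsilon)$ | Theorem 1 |
| Coherent system† | $1+\varepsilon$ | $O(\log(1/\varepsilon))$, sometimes tight | Theorems 2, 3 |
| Any other system† | $1+\varepsilon$ | $\Theta(1/\varepsilon)$ | Theorem 2 |
| Any matrix, almost all capacities | none | bounded | Theorem 4 |

*Table 1: Maximum response time for splittable requests. † assumes local traffic.*

**Techniques.** The main lower bound forces the algorithm to leave capacity idle and to choose where. The adversary conceals its own choice in a small lag inside a long saturating stream. A second stream then turns the wrong choice into a permanent loss.

The upper bounds cannot use the interval lower bound of [12], which can be far from the optimum even on four nodes. We instead compare the algorithm with *all* offline schedules consistent with the input, and choose batches that lose no ground to any of them. By linear programming duality, only finitely many inequalities can prevent such a batch. Coherence establishes each of them up to an error caused by the arrivals at two moments of our choosing. Within logarithmically many steps there are two moments at which this error is harmless. For networks, an acyclicity argument removes the error altogether.

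### 1.2 Related work

Jahanjou, Rajaraman and Stalfa [10] used batching and constant augmentation to bound the maximum response time of unsplittable flows. Dinitz and Moseley [3] studied weighted response time with speed $2+\varepsilon$. Scheduling under general packing constraints is the polytope scheduling model of Im, Kulkarni and Munagala [8]; see also [1]. The online results of [1, 3, 8] concern sum objectives.

The closest work without augmentation is by Irani and Leung [9], on conflict graphs. They proved the $\Omega(n)$ lower bound that [12] adapts, and gave algorithms for bipartite and interval graphs whose ratios grow with the optimum. Maintaining an invariant on the backlog of each resource is their idea. If the objective is the largest backlog, every conflict graph admits a competitive algorithm [2]; see [5] for recent work. A bounded backlog does not, however, prevent a request from starving.

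Several notions below have counterparts in stochastic heavy-traffic theory. Local traffic is an assumption of Kang, Kelly, Lee and Williams [11]. Pools are named after resource pooling [6], and $\Lambda_v$ resembles the space of reversible displacements of [7]. The ordering argument in Section 4.2 follows the Dulmage–Mendelsohn decomposition [4]. Our proofs use only standard facts about linear programs.

## 2 Model

There are $n$ nodes with capacities $c>0$, and finitely many request types. Every column $M_j$ is nonnegative and nonzero. Local traffic means that each unit vector $e_i$ is a column. In a network, the remaining columns are $e_i+e_{i'}$ for the edges $ii'$.

A request has a type, a positive real demand and a release round. In each round a schedule executes a vector $x\ge0$ of released demand. The offline optimum must satisfy $Mx\le c$, and the algorithm must satisfy $Mx\le(1+\varepsilon)c$. We call $Mx$ the *load* of $x$. A request completed in its release round has response time 1, and $\mathrm{Opt}$ is the optimal maximum response time. Our schedules serve each type in order of release.

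We write $u=u^+-u^-$ for the positive and negative parts of a vector, $\|u\|$ for its $\ell_1$ norm, and $u(X)=\sum_{i\in X}u_i$. There are finitely many spaces $\Lambda_v$, and each contains $c$.

A standard doubling argument lets us assume that a bound on the optimum is known.

**Lemma 2.1.** *Let $K$ be an integer. Suppose that for each integer $F\ge1$, some online algorithm with augmentation $1+\varepsilon$ has response time at most $KF$ whenever $\mathrm{Opt}\le F$. Then $R(\varepsilon)\le4K$.*

*Proof.* Label a request released in round $t$ with the least power of two that is at least the optimum for the requests released through round $t$. Run the algorithm for $F$ on the requests labelled $F$, and delay its schedule by $KF$ rounds. If the last of them is released in round $t$, they are complete by round $t+2KF$. Requests with larger labels start after that round, so the schedules do not overlap. Each response time is at most $2KF\le4K\cdot\mathrm{Opt}$. ∎

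In particular, $R(\varepsilon)=O(1/\varepsilon)$ for every system. The requests released in $B=\lceil1/\varepsilon\rceil F$ consecutive rounds have load at most $(B+F)c\le(1+\varepsilon)Bc$, so they can be served in the next $B$ rounds.

**Lemma 2.2.** *A network with local traffic is coherent if and only if any two pools are equal or disjoint. In that case every trade sums to zero on every pool.*

*Proof.* Let $v$ be saturating. A vector is orthogonal to $\Lambda_v$ exactly when it takes opposite values at the ends of each used edge and vanishes at each node with positive local rate. So $\Lambda_v^\perp$ is spanned by the vectors $\mathbf 1_X-\mathbf 1_Y$, where $(X,Y)$ ranges over the bipartite components of the used edges that have no local rate. These components are disjoint balanced pairs. Conversely, any balanced pair is the only such component of some $v$: fill all other nodes with local traffic.

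Suppose balanced pairs $(X,Y)$ and $(X',Y')$ have nodes $i\in X\cap X'$ and $i'\in X\setminus X'$. Then $e_i-e_{i'}$ is a trade with witness $\mathbf 1_X-\mathbf 1_Y$, and it is not orthogonal to $\mathbf 1_{X'}-\mathbf 1_{Y'}$. So the network is not coherent.

Now suppose that pools are equal or disjoint. A trade of $v$ is supported where its witness is positive, hence within the components above and on at most one side of each. Orthogonality to $\Lambda_v^\perp$ makes it sum to zero on each such side. Every pool equals one of these sides or avoids them all. So the trade sums to zero on every pool, and therefore lies in every $\Lambda_{v'}$. ∎

## 3 Lower Bounds with and without Resource Augmentation

### 3.1 Systems That Are Not Coherent

Suppose a system with local traffic is not coherent. Then there are saturating vectors $v,v'$, a trade $\delta$ of $v$ with witness $\nu$, and a vector $\rho\perp\Lambda_{v'}$ with $\rho\cdot\delta\ne0$. Scale $\delta$ so that $\delta=Mu$ with $-v\le u\le v$. Define $y>0$ by $y_i=\nu_i$ on the support of $\delta$ and $y_i=\max\{\nu_i,1\}$ elsewhere. Put
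$$\gamma=\frac{|\rho\cdot\delta|\,\min_i y_i}{2\|\rho\|_\infty}>0 .$$

**Lemma 3.1.** *Let $L\ge2$ be an integer and let $\varepsilon\ge0$ satisfy $(3L+2)\,\varepsilon\,(y\cdot c)<\gamma$. Every online algorithm with augmentation $1+\varepsilon$ has response time greater than $L$ on some instance with $\mathrm{Opt}\le3$.*

*Proof.* Let $w_1=\delta^+$, $w_2=\delta^-$, $u_1=0$ and $u_2=u$. Then $w_1\le c$ and $w_1-Mu_l=w_l$ for $l=1,2$. Since $\nu\cdot\delta=0$, the four numbers $\nu\cdot w_l$ and $y\cdot w_l$ have a common value $\beta$.

The input consists of phases of $3L+2$ rounds. In each phase the adversary chooses $l\in\{1,2\}$ after round $L$.

1. In each of rounds $1,\dots,L$, release $v$. In round 1, also release local requests with load $c-w_1$.
2. In round $L+1$, release $v+u_l$. In round $L+2$, release nothing.
3. In each of the next $L$ rounds, release $v'$.
4. In each of the last $L$ rounds, release $v$.

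*The offline schedule.* Spread the local requests and $v+u_l$ evenly over rounds 1 and 2. The load per round is $c-w_l/2$. Execute $v$ in each of rounds $3,\dots,L+2$, and execute later requests on arrival. Apart from the extra requests of round 1, the amount executed through round $t\in[2,L+2]$ is $(t-1)v+u_l$. As $-v\le u_l\le v$, this schedule respects release times and has response time at most 3.

*The algorithm.* Suppose it never exceeds response time $L$. Let $d_t$ be the load of its pending demand after round $t$ of a phase. After rounds $0$ and $L$, only types used by $v$ are pending. After round $2L+2$, only types used by $v'$ are pending. Hence
$$\nu\cdot d_0=\nu\cdot d_L=0,\qquad \rho\cdot d_{2L+2}=0 .$$
Let $p\ge0$ be the augmented capacity that the algorithm leaves unused in rounds $1,\dots,L$. Let $q\ge0$ be the same for rounds $L+1,\dots,2L+2$. Then
$$d_L=d_0-w_1+p+(1-L\varepsilon)c,\qquad d_{2L+2}=d_0-w_l+p+q-(2L+2)\varepsilon c .$$

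Both $\nu$ and $\rho$ are orthogonal to $c$. The first equation gives $\nu\cdot p=\beta$, so $y\cdot p\ge\beta=y\cdot w_l$. The second gives
$$\rho\cdot q=\rho\cdot w_l-\rho\cdot(d_0+p).$$
The vectors $d_0$ and $p$ are determined before $l$ is chosen, and $\rho\cdot w_1-\rho\cdot w_2=\rho\cdot\delta$. So the adversary can force $|\rho\cdot q|\ge|\rho\cdot\delta|/2$, and hence $y\cdot q\ge\gamma$. It follows that
$$y\cdot d_{3L+2}\ \ge\ y\cdot d_0+\gamma-(3L+2)\,\varepsilon\,(y\cdot c).$$
Thus $y\cdot d$ grows by a fixed positive amount in each phase. But response time $L$ implies $d_{3L+2}\le Lc$, which gives a contradiction after finitely many phases. ∎

Lemma 3.1 gives $R(0)=\infty$ and $R(\varepsilon)=\Omega(1/\varepsilon)$. Together with Section 2, this proves the second halves of Theorems 1 and 2.

**Corollary 3.2.** *The complete network on $n$ nodes with local traffic and any capacities in $[1,2]$ has $R(0)=\Omega(2^{n/2}/n^3)$, with an absolute constant.*

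*Proof.* Let $n$ be large, and take two disjoint groups of $m=\lfloor n/2\rfloor$ nodes. In each group, two distinct subsets have total capacities within $2m/(2^m-1)$ of each other. Delete their common nodes, which leaves both nonempty, and lower one capacity to make the totals equal.

This gives disjoint balanced pairs $(X_1,Y_1)$ and $(X_2,Y_2)$ for capacities $c'$ with $c'\le c\le(1+\varepsilon)c'$, where $\varepsilon=O(n2^{-n/2})$. The pair $(X,Y)=(X_1\cup X_2,\,Y_1\cup Y_2)$ is also balanced, with all rates $c'_ic'_j/c'(X)$ at least $\theta=1/(8n)$.

Apply Lemma 3.1 to $c'$ with $\delta=\theta(e_i-e_{i'})$ for some $i\in X_1$ and $i'\in X_2$, with $\nu=\mathbf 1_X-\mathbf 1_Y$, and with $\rho=\mathbf 1_{X_1}-\mathbf 1_{Y_1}$. Here $u$ shifts rate $\theta$ between two edges that meet in $Y$. We get $y=\mathbf 1$ and $\gamma=\theta/2$, so we may take $L=\Omega(1/(n^2\varepsilon))$. Finally, an unaugmented algorithm for $c$ is a $(1+\varepsilon)$-augmented algorithm for $c'$, and offline schedules for $c'$ are feasible for $c$. ∎

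### 3.2 A System with a Logarithmic Ratio

Take four nodes of capacity 1, local traffic, and four more types with columns
$$\sigma_1=(1,1,0,0),\quad \sigma_2=(0,0,1,1),\quad \tau_1=(2,0,1,0),\quad \tau_2=(0,1,0,2).$$

**Lemma 3.3.** *This system is coherent, and $R(\varepsilon)=\Omega(\log(1/\varepsilon))$.*

*Proof.* Let $v$ be saturating and let $\nu\perp\Lambda_v$, so that $\sum_i\nu_i=0$.

Suppose $v$ uses neither $\sigma$ type. Each $\tau$ type has rate at most $1/2$, so nodes 2 and 3 have local rate, and $\nu_2=\nu_3=0$. Node 1 is used by $\tau_1$ or by its local type. Either way $\nu_1=0$, and hence $\nu=0$.

Otherwise $\nu=(a,-a,b,-b)$ for some $a,b$. If both $\tau$ types are used, then $2a+b=a+2b=0$, so $\nu=0$. If exactly one is used, each of the pairs $\{1,2\}$ and $\{3,4\}$ needs a local rate, so again $\nu=0$. If neither is used, $\Lambda_v^\perp$ is spanned by a subset of $\{e_1-e_2,\,e_3-e_4\}$. A trade would be orthogonal to this subset and supported on at most one node of each corresponding pair, so it would be zero. Thus there are no trades, and the system is coherent.

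For the lower bound, fix $L\ge1$. Let $\Gamma_0=0$, let $\Gamma_t=2^{t-L-2}$ for $1\le t\le L+1$, and let $m_t=\Gamma_t-\Gamma_{t-1}$. A phase has $N=2L+2$ rounds, and the adversary chooses $l\in\{1,2\}$ after round $L$.

1. In each round $t\le L$, release $m_t$ of each $\tau$ type. In round $L+1$, release $m_{L+1}$ of $\tau_l$ only.
2. In every round except $L+2$, release one unit of each $\sigma$ type. In round $L+2$, release $1/2$ of $\sigma_{3-l}$ only.

In round $t\le L+1$, the offline schedule executes $m_t$ of $\tau_l$, $m_t/2$ of $\tau_{3-l}$, $1-2m_t$ of $\sigma_l$, and $1-m_t$ of $\sigma_{3-l}$. Afterwards it executes one unit of each $\sigma$ type per round. This is feasible and leaves nothing pending after round $L+2$. Since $\Gamma_t/2\ge\Gamma_{t-1}$ and $\Gamma_{L+1}=1/2$, its response time is at most 2.

Suppose an algorithm never exceeds response time $L$. In a round in which it executes amounts $\xi_1,\xi_2$ of the $\tau$ types, it executes at most
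$$2(1+\varepsilon)-\max\{2\xi_1,\xi_2\}-\max\{\xi_1,2\xi_2\}\ \le\ 2(1+\varepsilon)-\max\{3\xi_1,\,3\xi_2,\,2\xi_1+2\xi_2\}$$
of the $\sigma$ types in total.

Let $x_1,x_2\ge\Gamma_1$ be the amounts of $\tau_1,\tau_2$ executed in the first $L$ rounds. The adversary picks $l$ with $x_l\le x_{3-l}$. The remaining $1/2-x_l$ of $\tau_l$ must be executed later in the phase. So the $\sigma$ demand executed in the phase is at most
$$2N(1+\varepsilon)-(2x_1+2x_2)-3(\tfrac12-x_l)\ \le\ 2N(1+\varepsilon)-\tfrac32-\Gamma_1 .$$
The $\sigma$ demand released is $2N-3/2$. If $2N\varepsilon<2^{-L-1}$, the backlog grows without bound, a contradiction. For small $\varepsilon$, this condition allows $L=\Omega(\log(1/\varepsilon))$. ∎

Theorem 3 follows from Lemma 3.3 and the upper bound of Theorem 2.

## 4 Upper Bounds for Maximum Response Time

In this section the system is coherent and has local traffic.

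**The allowance.** A nonzero vector of a subspace is *elementary* if its support is minimal under inclusion. Let $\Delta$ contain, up to scaling, every trade of a saturating $v$ that is elementary in $\Lambda_v$. This set is finite. For a constant $C>0$ to be fixed later, define
$$b(y)=C\sum_{\delta\in\Delta}|y\cdot\delta| .$$
When the nodes are weighted by $y\ge0$, we will allow the algorithm $b(y)$ more idle capacity than an offline schedule. Coherence gives
$$b(y+\nu)=b(y)\quad\text{whenever }\nu\perp\Lambda_v\text{ for some saturating }v.\tag{1}$$

The hyperplanes $y\cdot\delta=0$, for $\delta\in\Delta$, cut the open positive orthant into open convex cones. We call their closures *chambers*; $b$ is linear on each. Fix a finite set $\mathcal Y$ of nonzero nonnegative vectors that contains generators of every chamber. Vectors are *aligned* if no $\delta\in\Delta$ has positive inner product with one of them and negative inner product with another.

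For saturating $v$, $y\ge0$ and $\xi\in\mathbb R^n$, let
$$f_v(y,\xi)=\min\{y\cdot w:\ w\ge0,\ w\in\xi+\Lambda_v\}=\max\{\nu\cdot\xi:\ \nu\perp\Lambda_v,\ \nu\le y\}.\tag{2}$$
The first program is feasible because $c\in\Lambda_v$, and the equality is LP duality. As a function of $\xi$, $f_v$ is Lipschitz, positively homogeneous and invariant under translation by $\Lambda_v$.

**Lemma 4.1.** *If $y_1,\dots,y_k\ge0$ are aligned and $\alpha_i>0$, then $f_v(\sum_i\alpha_iy_i,\xi)=\sum_i\alpha_if_v(y_i,\xi)$.*

*Proof.* For $y>0$, the set of minimizers in (2) is a bounded face. If it is not a vertex, it contains an edge. The direction $\delta$ of this edge is elementary in $\Lambda_v$ and satisfies $y\cdot\delta=0$. The midpoint of the edge is positive on the support of $\delta$. By complementary slackness, an optimal $\nu$ equals $y$ there. So $\delta$ is a trade, and a multiple of it lies in $\Delta$.

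Hence the minimizer is unique throughout the interior of a chamber. It is then locally constant, and so constant. Therefore $f_v(\cdot,\xi)$, a minimum over finitely many vertices, is linear on the whole chamber. By alignment, a chamber that contains $\sum_i\alpha_iy_i$ contains every $y_i$. ∎

**Batches.** Fix an integer $h\ge1$. Let $D=\max\{\|x\|:x\ge0,\ Mx\le2c\}$.

A *window* is a sequence of demand vectors $0\le a^0\le\dots\le a^{2h+1}$ with $\|a^{k+1}-a^k\|\le D$. It represents cumulative arrivals, net of earlier batches.

A *chain* represents a possible offline schedule. It is a sequence $z=(z^0,\dots,z^{2h})$ with $a^k\le z^k\le a^{k+1}$ whose *idle vectors* $w^k(z)=(h+k)c-Mz^k$ satisfy
$$w^0(z)\le\dots\le w^{2h}(z),\qquad y\cdot w^0(z)\ge-b(y)\ \text{ for all }y\ge0.\tag{3}$$
We consider only windows that have a chain.

An *$\varepsilon$-batch* is a vector $x$ with $a^0\le x\le a^{2h}$ whose idle vector $w=2hc-Mx$ satisfies
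$$w\ge-\varepsilon c,\qquad y\cdot w\le y\cdot w^{2h}(z)+b(y)\ \text{ for all chains }z\text{ and all }y\ge0.\tag{4}$$
In (3) and (4) it suffices to take $y\in\mathcal Y$. So the chains form a polytope, and a batch, if one exists, can be found by linear programming.

Given $F\ge\mathrm{Opt}$, call $F$ consecutive rounds a *step*, and measure demand in units of $F$. Let $a(k)$ be the demand released in the first $k$ steps, with $a(k)=0$ for $k\le0$.

> **Algorithm 1.** Set $B_0=0$. For $r=0,1,2,\dots$:
> 1. After step $2h(r+1)$, form the window $a^k=a(2hr+k-1)-B_r$.
> 2. Find an $\varepsilon$-batch $x$, and set $B_{r+1}=B_r+x$.
> 3. Execute $x$ at a uniform rate during the next $2h$ steps.

**Lemma 4.2.** *Let $\varepsilon\ge0$. If every window has an $\varepsilon$-batch, then $R(\varepsilon)\le4(6h+1)$.*

*Proof.* Let $z(k)$ be the demand that an optimal schedule executes in the first $k$ steps. Then $a(k-1)\le z(k)\le a(k)$ and $M(z(k+1)-z(k))\le c$. In particular, $a(k)-a(k-1)\le z(k+1)-z(k-1)$ has norm at most $D$.

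We show by induction that iteration $r$ forms a window for which $z^k=z(2hr+k)-B_r$ is a chain. Only $a^0\ge0$ and the second part of (3) need proof. For $r=0$ we have $a^0=0$ and $w^0=hc$. After a batch $x$ with idle vector $w$, the next $a^0$ is $a^{2h}-x\ge0$. The next $w^0$ is
$$hc-M(z^{2h}-x)=w^{2h}(z)-w,$$
which satisfies (3) by (4).

Each batch consists of released demand and has load at most $(2h+\varepsilon)c$, so it fits in $2h$ steps. A request released in step $k$ is covered once $2hr-1\ge k$, and is therefore complete by step $k+6h$. Its response time is at most $(6h+1)F$. Now apply Lemma 2.1. ∎

**Certificates.** For $y\in\mathcal Y$, let $\omega(y)=\min_z y\cdot w^{2h}(z)+b(y)$, where $z$ ranges over chains. By (3), $\omega(y)\ge0$. A batch is a point of the box $[a^0,a^{2h}]$ with $-w\le\varepsilon c$ and $y\cdot w\le\omega(y)$ for all $y\in\mathcal Y$. By Farkas' lemma, one exists if every nonnegative combination of these inequalities can be satisfied in the box.

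For multipliers $\pi\in\mathbb R^n_{\ge0}$ and $\alpha\in\mathbb R^{\mathcal Y}_{\ge0}$, put
$$\bar y=\sum_y\alpha_y\,y,\qquad \nu=\bar y-\pi,\qquad \mu=M^{\mathsf T}\nu .$$
The minimum of $\nu\cdot w$ over the box is $2h\,\nu\cdot c-\mu^+\cdot a^{2h}+\mu^-\cdot a^0$. So we must show that the *margin*
$$G=\sum_y\alpha_y\,\omega(y)-2h\,\nu\cdot c+\mu^+\cdot a^{2h}-\mu^-\cdot a^0$$
satisfies
$$G\ge-\varepsilon\,\pi\cdot c.\tag{5}$$

The signs of $\mu$ divide the multipliers into finitely many polyhedral cones, and (5) is linear on each. It therefore suffices to check a fixed finite set of nonzero generators $(\alpha,\pi)$, which we call *certificates*. They do not depend on $C$, $h$ or the window.

A certificate is *hard* if $\nu\perp\Lambda_v$ for some saturating $v$ and the vectors $y$ with $\alpha_y>0$ are aligned.

**Lemma 4.3.** *There are constants $C$ and $h_0$ such that $G\ge0$ for every $h\ge h_0$, every window, and every certificate that is not hard.*

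*Proof.* Fix a chain $z$ and write $w^k=w^k(z)$. Put
$$p_1=z^h-z^0,\qquad p_2=z^{2h}-z^h,\qquad s_i=hc-Mp_i\ge0 .$$
Below, $O(1)$ is independent of $C$, $h$ and the window. Any two chains differ by at most $D$ at each index, so
$$\sum_y\alpha_y\omega(y)\ge\bar y\cdot w^{2h}+\sum_y\alpha_yb(y)-O(1).$$
Since $2h\,\nu\cdot c=\nu\cdot w^h+\mu\cdot z^h$, the other terms of $G$ sum to at least $-\nu\cdot w^h+\mu^+\cdot p_2+\mu^-\cdot p_1-O(1)$. Also,
$$\bar y\cdot w^{2h}-\nu\cdot w^h=\bar y\cdot s_2+\pi\cdot s_1+\pi\cdot w^0,$$
and $\pi\cdot w^0\ge-b(\pi)$. Hence
$$G\ \ge\ \big[\pi\cdot s_1+\mu^-\cdot p_1+\bar y\cdot s_2+\mu^+\cdot p_2\big]+\sum_y\alpha_yb(y)-b(\pi)-O(1).\tag{6}$$
All four terms in the bracket are nonnegative.

First suppose that $\nu\perp\Lambda_v$ for some saturating $v$, but the vectors $y$ with $\alpha_y>0$ are not aligned. By (1), $b(\pi)=b(\bar y)$. The triangle inequality $b(\bar y)\le\sum_y\alpha_yb(y)$ is strict, with a gap proportional to $C$. Fix $C$ so large that $G\ge0$ for all such certificates.

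Now suppose that $\nu$ is orthogonal to no $\Lambda_v$. We claim that the bracket is positive for all $p_i,s_i\ge0$ with $Mp_i+s_i=hc$. If it vanished, the identities $h\,\nu\cdot c=\mu\cdot p_i+\nu\cdot s_i$ would give
$$0\ \le\ \mu^+\cdot p_1+\bar y\cdot s_1\ =\ h\,\nu\cdot c\ =\ -\mu^-\cdot p_2-\pi\cdot s_2\ \le\ 0 .$$
Then $p_2$ would use only types with $\mu_j=0$, and $s_2$ would vanish on the support of $\nu$. Adding local rates $s_2/h$ to $p_2/h$ would give a saturating $v$ with $\nu\perp\Lambda_v$. This contradiction proves the claim.

By compactness and scaling, the bracket is $\Omega(h)$. So $G\ge0$ for all large $h$. ∎

We fix $C$ from now on and take $h\ge h_0$.

*Proof of Theorem 4.* Add the local types if they are missing, which can only increase $R(0)$. Suppose $c$ lies in no proper subspace spanned by columns. This holds outside a finite union of hyperplanes. Then $\Lambda_v=\mathbb R^n$ for every saturating $v$, so the system is coherent. A hard certificate has $\nu=0$, and thus $G=\sum_y\alpha_y\omega(y)\ge0$. Lemmas 4.3 and 4.2 now apply with $\varepsilon=0$. ∎

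### 4.1 General Packing Constraints

**Lemma 4.4.** *There is a constant $K_0$ such that every hard certificate satisfies (5) whenever $0<\varepsilon\le1/2$ and $h\ge K_0\log(1/\varepsilon)$.*

*Proof.* Fix a hard certificate, and call a type $j$ *neutral* if $\mu_j=0$. Among the saturating vectors that use only neutral types, choose $v$ with maximal support, and write $f=f_v$. Let $J$ be the set of types that $v$ does not use. Since $\nu\cdot c=0$ and the certificate is nonzero, $\pi\cdot c=\bar y\cdot c>0$.

*Step 1: demand of types in $J$ has a cost.* We claim that for some $\kappa>0$,
$$f(\bar y,-Mp)+\mu^+\cdot p\ \ge\ \kappa\|p\|\qquad\text{for all }p\ge0\text{ supported on }J.\tag{7}$$
The left side is nonnegative, continuous and homogeneous. So it suffices to show that it vanishes only at $p=0$.

If it vanishes, then $\mu^+\cdot p=0$, and there is $w=M(u-p)\ge0$ with $\bar y\cdot w=0$ and $u$ zero on $J$. Then
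$$0\ \ge\ -\pi\cdot w\ =\ \nu\cdot w\ =\ \mu^-\cdot p\ \ge\ 0 .$$
So $p$ uses only neutral types, and $w$ vanishes on the support of $\nu$. Let $\hat w$ be the vector of local rates with load $w$. It too uses only neutral types. For small $\theta>0$, the vector $v+\theta(p+\hat w-u)$ is saturating and uses only neutral types, including all those used by $v$ or $p$. Maximality of $v$ gives $p=0$, which proves (7).

*Step 2: comparing the chains at two indices.* Let $0\le k\le k'<2h$. For a chain $z$ and any $\nu'\perp\Lambda_v$ with $\nu'\le y$, (3) and (1) give
$$(y-\nu')\cdot w^k(z)\ge-b(y-\nu')=-b(y).$$
By the dual form of (2), $y\cdot w^k(z)+b(y)\ge f(y,w^k(z))$. The idle vectors are nondecreasing, so the primal form gives
$$y\cdot\big(w^{2h}(z)-w^k(z)\big)\ge f\big(y,\,w^{k'}(z)-w^k(z)\big).$$
For the chain $z_y$ that attains $\omega(y)$, adding these inequalities yields
$$\omega(y)\ge f\big(y,w^k(z_y)\big)+f\big(y,\,w^{k'}(z_y)-w^k(z_y)\big).$$

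Put $g_i=\sum_{j\in J}(a^{i+1}_j-a^i_j)$. Modulo $\Lambda_v$, the idle vectors of any two chains at index $i$ differ by $O(g_i)$. So we may replace every $z_y$ by one fixed chain $z$, at a loss of $O(g_k+g_{k'})$. Let $p$ be the restriction of $z^{k'}-z^k$ to $J$. Summing over $y$ with Lemma 4.1 gives, for a constant $K>0$,
$$\sum_y\alpha_y\omega(y)\ \ge\ f(\bar y,w^k(z))+f(\bar y,-Mp)-K(g_k+g_{k'}).$$

Since $\nu\le\bar y$, we have $f(\bar y,w^k(z))\ge\nu\cdot w^k(z)=-\mu\cdot z^k$. Moreover,
$$\mu^+\cdot a^{2h}-\mu^-\cdot a^0\ \ge\ \mu^+\cdot z^{k'}-\mu^-\cdot z^k\ =\ \mu\cdot z^k+\mu^+\cdot p .$$
Combining these with (7) and $\|p\|\ge\sum_{k<i<k'}g_i$, we obtain
$$G\ \ge\ \kappa\sum_{k<i<k'}g_i-K(g_k+g_{k'}).\tag{8}$$

*Step 3: choosing the indices.* If some $g_k$ with $k<2h$ is at most $\varepsilon(\pi\cdot c)/(2K)$, then (8) with $k'=k$ gives (5).

Otherwise $g_0,\dots,g_{2h-1}$ all lie between this value and $D$. They therefore fall into $O(\log(1/\varepsilon))$ ranges of the form $[\theta,2\theta)$. For large enough $K_0$, one range contains at least $4K/\kappa+2$ of them. Let $k$ and $k'$ be the first and last of their indices. Then (8) gives $G\ge4K\theta-4K\theta=0$.

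There are finitely many certificates, so a single $K_0$ works for all of them. ∎

Lemmas 4.2–4.4 give $R(\varepsilon)=O(\log(1/\varepsilon))$. This completes the proofs of Theorems 2 and 3.

### 4.2 Networks

**Lemma 4.5.** *In a coherent network, every hard certificate has $G\ge0$ when $h\ge n$.*

*Proof.* Let $\nu\perp\Lambda_v$. By the proof of Lemma 2.2, we can write
$$\nu=\sum_H\beta_H\lambda_H,\qquad \lambda_H=\mathbf 1_{X_H}-\mathbf 1_{Y_H},\qquad\beta_H>0,$$
where the $(X_H,Y_H)$ are disjoint balanced pairs that are components of $v$. Trades sum to zero on pools, so adding a multiple of a pool's indicator does not change $b$. In particular, (3) shows that $w^k(z)$ has a nonnegative sum on every pool.

*Reduction to pools.* Let $\omega_H\ge0$ be the minimum of $\mathbf 1_{X_H}\cdot w^{2h}(z)$ over all chains, and let $z_H$ attain it. Let $m_H(y)$ be the least entry of $y$ on $X_H$. The vector $y'=y-\sum_Hm_H(y)\mathbf 1_{X_H}$ is nonnegative, and $b(y')=b(y)$. Applying (3) to $y'$ gives $\omega(y)\ge\sum_Hm_H(y)\,\omega_H$.

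For distinct nodes $i,i'$ of a pool, a multiple of $e_i-e_{i'}$ lies in $\Delta$. By alignment, a node that minimizes $\bar y$ on $X_H$ therefore minimizes every $y$ with $\alpha_y>0$. So $\sum_y\alpha_ym_H(y)=m_H(\bar y)\ge\beta_H$.

For every index $k$, we also have $\omega_H\ge\lambda_H\cdot w^k(z_H)=-\lambda_H\cdot Mz_H^k$. Hence, for any indices $0\le k_H<2h$,
$$G\ \ge\ \sum_j\Big(\mu_j^+a_j^{2h}-\mu_j^-a_j^0-\sum_H\beta_H(\lambda_H\cdot M_j)\,\zeta_{H,j}\Big),\qquad \zeta_H=z_H^{k_H}\in[a^0,a^{2h}].\tag{9}$$

*Ordering the pairs.* For $H\ne H'$, draw an arc $H\to H'$ if some edge joins $X_H$ to $Y_{H'}$. We claim that this digraph is acyclic.

Otherwise, take one edge for each arc of a simple directed cycle. Each pair on the cycle has exactly one endpoint of these edges on each side. So the sum of their columns is orthogonal to $\Lambda_v^\perp$, and lies in $\Lambda_v$. We can thus give these edges a small positive rate and compensate on the types used by $v$, keeping all those rates positive. The pairs on the cycle then merge into one balanced pair, whose side $\bigcup X_H$ strictly contains a pool. This contradicts Lemma 2.2.

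There are at most $n/2$ pairs, so we can choose the indices with $k_H<k_{H'}$ for every arc $H\to H'$.

*Each term of (9) is nonnegative.* Fix a type $j$. The coefficients $\beta_H(\lambda_H\cdot M_j)$ sum to $\mu_j$. If no two have opposite signs, the claim follows from $a_j^0\le\zeta_{H,j}\le a_j^{2h}$.

Otherwise $j$ is an edge joining some $X_H$ to some $Y_{H'}$ with $H\ne H'$. Then $\zeta_{H,j}\le a_j^{k_H+1}\le a_j^{k_{H'}}\le\zeta_{H',j}$, and so
$$\beta_H\zeta_{H,j}-\beta_{H'}\zeta_{H',j}\ \le\ \mu_j\,\zeta_{H,j}\ \le\ \mu_j^+a_j^{2h}-\mu_j^-a_j^0 .$$
Thus $G\ge0$. ∎

By Lemmas 4.3 and 4.5, every window has a $0$-batch when $h=\max\{h_0,n\}$. Lemma 4.2 gives $R(0)<\infty$, which completes the proof of Theorem 1.

## 5 Discussion and Open Problems

For splittable flows on a fixed network with local traffic, the dependence of the competitive ratio on augmentation is now determined. It is bounded when pools are equal or disjoint, and of order $1/\varepsilon$ otherwise. Three questions remain.

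First, we do not determine which coherent packing systems have a bounded ratio, or whether any has a ratio strictly between constant and logarithmic.

Second, Lemma 3.1 uses local traffic. Without it our upper bounds still hold, with coherence evaluated after the local types are added, but we do not have an exact criterion.

Third, the constants in Theorems 1 and 4 come from compactness. Corollary 3.2 shows that they can be exponential in $n$. It would be useful to express them through the distance from $c$ to the nearest capacity vector that is not coherent.
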